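# The least number of additional variables in quadratic reformulations of polynomial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial optimization problem (POP) can be turned into a quadratically constrained quadratic program (QCQP) by adding variables, and their number fixes the size of the resulting matrix relaxations. For a quartic objective in $n$ variables, the usual construction adds $\binom{n+1}{2}$ variables. We show that the least number that suffices for every quartic is $\frac{3-\sqrt6}{12}n^2+O(n^{3/2})$. For objectives of fixed degree $d\ge4$ it is $\Theta(n^{\lceil d/3\rceil})$, whereas monomial substitutions need $\Omega(n^{d/2})$ variables. The lower bounds apply to every QCQP that keeps the original variables and reproduces the objective on some nonempty open set. The QCQP may have any finite number of constraints, and neither a constraint qualification nor attainment is assumed. We also determine the worst-case order for POPs of fixed degree $d\ge3$ with any number of constraints, provided that the feasible set is compact and at most $n$ constraints are active at each feasible point.

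## 1 Introduction

Much of the convex relaxation machinery for nonconvex optimization is designed for QCQPs, including positive semidefinite (PSD) relaxations [18] and completely positive (CP) matrix relaxations [5]. To apply it to a POP of higher degree, one first names some monomials as new variables. Alternatively, the POP can be relaxed directly over a cone of tensors [16].

Kuang and Zuluaga [14] compare these two routes. For quartic POPs, their *quadratic approach* adds the $r=\binom{n+1}{2}$ variables $y_{ab}=x_ax_b$. Its relaxations involve a matrix of order $1+n+r$, and their comparison of program sizes [14, Table 1] uses this value of $r$. Yet their first example is reformulated with only two additional variables, one of which is not a monomial. This raises the question of how far $r$ can be reduced when every quadratic reformulation is allowed.

Several neighboring questions have been studied. Schemes based on monomial substitutions are compared in [7, 11]. Any such scheme needs $\Omega(n^{d/2})$ variables for a dense polynomial of degree $d$, because the new objective has at most $\binom{n+r+2}{2}$ terms. The closest earlier work is that of Anthony, Boros, Crama and Gruber [1]. They show that the worst case is $\Theta(n^{d/2})$ for binary problems when the reformulation is binary and unconstrained. The number of multiplications needed to evaluate a polynomial also follows a square-root law, up to polynomial factors [15]. Averkov [2] bounds the size of linear matrix inequalities describing convex cones of polynomials, which does not restrict nonconvex reformulations. We know of no earlier matching bounds for continuous QCQP reformulations.

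This article makes three contributions.

1. For quartic objectives, the worst-case number of additional variables is $\frac{3-\sqrt6}{12}n^2+O(n^{3/2})$ (Theorem 3). Asymptotically, the count in [14] can be divided by $6+2\sqrt6\approx10.9$, and by no more.
2. For objectives of fixed degree $d\ge4$, the worst case is $\Theta(n^{\lceil d/3\rceil})$. Most forms with coefficients in $\{0,1\}$ require this order (Theorems 1 and 2).
3. For POPs of fixed degree $d\ge3$ with $m\ge1$ constraints, a compact feasible set and at most $n$ active constraints at each feasible point, the worst case is $\Theta(n^{\lceil d/3\rceil})$ if $3\nmid d$, and $\Theta(\min\{m,n\}\,n^{d/3})$ if $3\mid d$ (Theorem 4).

Counting the coefficients of a reformulation does not give these lower bounds. Even with one constraint per additional variable, it gives only $\Omega(n^{4/3})$ for quartics. We show instead that the Taylor expansion of the value function of a QCQP has a restricted shape, however many constraints there are and however degenerate they are.

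Some ingredients come from earlier work. The perturbation in Proposition 1 follows Spingarn and Rockafellar [19], and the selection of intermediate degrees in Proposition 2 follows Hyafil [13]. Theorem 1 uses the Gram matrix count of Choi, Lam and Reznick [6] and a counting method from [17]. Splitting an index into three parts, as in Lemma 3, is a familiar source of cube-root bounds; see, e.g., [3]. Lemma 4 is a special case, with explicit dimensions, of the tightness theorem of He, Li, Sun and Zhang [12] for the quantum Lovász local lemma. The differential in Proposition 3 is used as in [10], where it connects sums of powers with Fröberg's conjecture [9]. No conjecture is assumed here.

Section 2 contains definitions and two facts about semialgebraic families. Section 3 proves the lower bounds, and Section 4 constructs reformulations that match them. Section 5 compares the resulting sizes and relaxations, and Section 6 concludes.

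## 2 Preliminaries

### 2.1 Basic concepts and notation

Let $\mathbb R_d[x]$ denote the polynomials of degree at most $d$ in $x\in\mathbb R^n$. Let $\mathcal H_j$ be the space of forms of degree $j$, and put $h_j=\dim\mathcal H_j=\binom{n+j-1}{j}$. For $p\in\mathbb R_d[x]$, its component in $\mathcal H_d$ is denoted by $\tilde p$. If $\varphi$ is of class $C^j$ near $\xi$, then $[\varphi]_j(\xi)\in\mathcal H_j$ is the term of degree $j$ in its Taylor expansion at $\xi$. For spaces $V,W$ of polynomials, $VW$ is the span of all products $vw$. Implied constants depend only on $d$.

**Definition 1.** A *quadratic reformulation* of $p$ on $\Omega\subseteq\mathbb R^n$ with $r$ additional variables is a finite list $q_0,\dots,q_M\in\mathbb R_2[x,y]$, where $y\in\mathbb R^r$, such that
$$
p(x)=\inf_y\{q_0(x,y):\ q_i(x,y)\le0,\ i=1,\dots,M\}\qquad\text{for all }x\in\Omega. \tag{1}
$$
We write $r(p)$ for the least $r$ for which this is possible on some nonempty open set $\Omega$.

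Equalities count as pairs of inequalities, and maximization is covered by changing signs. Lower bounds on $r(p)$ apply on every feasible set with nonempty interior, such as $\mathbb R^n_+$ or a box. For upper bounds we use a much narrower class.

**Definition 2.** A *substitution* of length $r$ is a system
$$
y_j=g_j(x,y_1,\dots,y_{j-1}),\qquad j=1,\dots,r, \tag{2}
$$
with polynomials $g_j$ of degree at most two. It *reformulates* $p$ if $p(x)=q_0(x,y)$ for some $q_0\in\mathbb R_2[x,y]$ and all solutions of (2). The least such length is $r_{\rm sub}(p)$.

Clearly $r(p)\le r_{\rm sub}(p)$. If the additional variables must be nonnegative, as for a CP matrix relaxation, one more variable suffices: replace each $y_j$ by $y_j'-\tau$ with $y_j',\tau\ge0$.

### 2.2 Semialgebraic families

We use the following standard facts [4, 8].

- Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
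- Neither polynomial maps nor taking closures increase the dimension of a semialgebraic set. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- Given finitely many semialgebraic sets and functions, there is a cylindrical cell decomposition, compatible with the sets, such that the functions are $C^d$ on every cell in their domains.

Call $U\times(0,\varepsilon_0)$ a *cylinder* if $U\subseteq\mathbb R^n$ is an open ball and $\varepsilon_0>0$.

**Lemma 1.** *Let a cylinder be partitioned into finitely many semialgebraic sets, and let $g$ be a semialgebraic function on it. Then one of the sets contains a cylinder on which $g$ is $C^d$.*

*Proof.* Take a compatible cell decomposition with $\varepsilon$ as the last coordinate. Over an open cell $C\subseteq U$ there is a cell $\{(x,\varepsilon):x\in C,\ 0<\varepsilon<\eta(x)\}$, where $\eta$ is continuous and positive. On a closed ball inside $C$, the function $\eta$ is bounded away from zero. ∎

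**Definition 3.** Let $\mathcal Z\subseteq\mathcal H_d$ be closed. A semialgebraic function $\varphi$ on an open ball has *type* $\mathcal Z$ if $[\varphi]_d(\xi)\in\mathcal Z$ at every point $\xi$ near which $\varphi$ is $C^d$.

By continuity, it suffices to check this on a dense set of such points.

**Lemma 2.** *Let $g$ be semialgebraic on a cylinder $U\times(0,\varepsilon_0)$, and let each $g(\cdot,\varepsilon)$ have type $\mathcal Z$. If $g(x,\varepsilon)\to\varphi(x)\in\mathbb R$ as $\varepsilon\downarrow0$ for every $x\in U$, then $\varphi$ has type $\mathcal Z$.*

*Proof.* We first claim that if a semialgebraic $C^1$ function $f$ on a cylinder tends pointwise to zero as $\varepsilon\downarrow0$, then so does $\partial f/\partial x_i$ on a smaller cylinder. The function
$$
\delta(x)=\limsup_{\varepsilon\downarrow0}\ \min\{1,|\partial f/\partial x_i(x,\varepsilon)|\}
$$
is semialgebraic, so after shrinking the ball it is continuous. Suppose that it is not identically zero. Shrinking again, we have $\delta>c$ for a constant $c>0$. By Lemma 1, one of the conditions
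$$
\partial f/\partial x_i>c,\qquad \partial f/\partial x_i<-c,\qquad |\partial f/\partial x_i|\le c
$$
holds throughout a smaller cylinder. The third contradicts $\delta>c$. Either of the first two gives $|f(x+te_i,\varepsilon)-f(x,\varepsilon)|\ge ct$ for a fixed $x$, a fixed $t>0$ and all small $\varepsilon$, where $e_i$ is the $i$th unit vector. This contradicts $f\to0$ and proves the claim.

The limit $\varphi$ is semialgebraic. Take any ball on which it is $C^d$. By Lemma 1, $f=g-\varphi$ is $C^d$ on a cylinder over a smaller ball. Applying the claim finitely many times gives a still smaller ball on which all $x$-derivatives of $f$ of order at most $d$ tend pointwise to zero. At each point $\xi$ of that ball,
$$
[\varphi]_d(\xi)=\lim_{\varepsilon\downarrow0}\,[g(\cdot,\varepsilon)]_d(\xi)\in\mathcal Z .
$$
The initial ball was arbitrary, so such points are dense. ∎

## 3 Lower Bounds for Quadratic Reformulations

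### 3.1 Value functions of QCQPs

The Lagrangian of a QCQP is a cubic polynomial in the variables and multipliers together. This motivates the following sets.

**Definition 4.** Let $L(x,w)$ be a polynomial of degree at most three, where $w$ has at most $s$ coordinates. Let $w(x)$ be analytic near $0$, with
$$
\nabla_wL(x,w(x))=0,\qquad \det\nabla^2_{ww}L(0,w(0))\ne0,
$$
and put $\varphi(x)=L(x,w(x))$. We denote by $\mathcal Y_d(s)$ the set of all forms $[\varphi]_d(0)$ obtained in this way, and by $\mathcal Z_d(s)$ its closure.

Using a base point other than $0$ gives the same sets.

**Proposition 1.** *If $p\in\mathbb R_d[x]$ and $r(p)\le r$, then $\tilde p\in\mathcal Z_d(2r)$.*

*Proof.* Write $\mathcal Z=\mathcal Z_d(2r)$.

*Step 1: bounded problems.* Consider any problem of the form on the right side of (1) that is feasible for all $x$ in an open ball $U$ and includes a constraint $\|y\|^2\le R$. We show that its value function $\varphi$ has type $\mathcal Z$.

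For $a\in\mathbb R^r$ and $b\in\mathbb R^M_+$, let
$$
\Phi(x,a,b)=\min_y\{q_0(x,y)+a^Ty:\ q_i(x,y)\le b_i,\ i=1,\dots,M\}.
$$
Call $(x,a,b)\in\mathbb R^{n+r+M}$ *regular* if, for every $J\subseteq\{1,\dots,M\}$,

- (i) $b_J$ is a regular value of $y\mapsto q_J(x,y)$, and
- (ii) $(-a,b_J)$ is a regular value of $(y,\lambda)\mapsto\big(\nabla_yq_0+\sum_{j\in J}\lambda_j\nabla_yq_j,\ q_J\big)$.

For each $x$, Sard's theorem shows that almost every $(a,b)$ gives a regular triple. The nonregular triples therefore form a semialgebraic set with empty interior, which lies in the zero set of a nonzero polynomial $\Delta$. Choose $\bar a$ and $\bar b>0$ with $\Delta(\cdot,\bar a,\bar b)\not\equiv0$. Then $\Delta(\cdot,\varepsilon\bar a,\varepsilon\bar b)\not\equiv0$ for all but finitely many $\varepsilon$, and hence for all small $\varepsilon>0$.

Put $g(x,\varepsilon)=\Phi(x,\varepsilon\bar a,\varepsilon\bar b)$. A minimizer of the original problem stays feasible after the perturbation. Minimizers of the perturbed problems stay bounded as $\varepsilon\downarrow0$, and their limit points are feasible for the original problem. Hence $g(x,\varepsilon)\to\varphi(x)$ for every $x\in U$.

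Fix a small $\varepsilon$ and write $(a,b)=(\varepsilon\bar a,\varepsilon\bar b)$. The triple $(x,a,b)$ is regular for $x$ in a dense open subset of $U$. For such an $x$, take a minimizer $y$ and let $J$ be its active set. By (i), the active gradients are linearly independent. Thus $|J|\le r$ and Lagrange multipliers $\lambda\in\mathbb R^J$ exist. The vector $w=(y,\lambda)$ has at most $2r$ coordinates and is a critical point in $w$ of the cubic
$$
L_J(x,w)=q_0(x,y)+a^Ty+\sum_{j\in J}\lambda_j\,(q_j(x,y)-b_j).
$$
By (ii), the Hessian in $w$ is nonsingular there.

Select $J$ and $w$ semialgebraically in $x$. On a dense open set, $J$ is locally constant and $w(x)$ is continuous. There $w(x)$ is analytic by the implicit function theorem, and $g(x,\varepsilon)=L_J(x,w(x))$. So $g(\cdot,\varepsilon)$ has type $\mathcal Z$. By Lemma 2, so does $\varphi$.

*Step 2: general problems.* Let (1) hold on an open ball, and add the constraint $\|y\|^2\le1/\varepsilon$. For each $x$, the new problem is feasible for all small $\varepsilon$. By Lemma 1, it is therefore feasible throughout some cylinder. On that cylinder its value is semialgebraic in $(x,\varepsilon)$, has type $\mathcal Z$ for each $\varepsilon$ by Step 1, and decreases to $p(x)$ as $\varepsilon\downarrow0$. Lemma 2 shows that $p$ has type $\mathcal Z$. Finally, $[p]_d(\xi)=\tilde p$ for every $\xi$. ∎

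### 3.2 Taylor forms of critical values

**Proposition 2.** *Let $d\ge4$, $k=\lceil d/3\rceil$ and $f\in\mathcal Y_d(s)$.*

*(a) There are $u_{ij}\in\mathcal H_j$ and $v_{ij}\in\mathcal H_{d-j}$ such that*
$$
f=\sum_{j=k}^{2k-2}\ \sum_{i=1}^s u_{ij}v_{ij}. \tag{3}
$$

*(b) If $d=4$, then $f$ is a linear combination of at most $s$ squares of quadratic forms.*

*Proof.* Take $L$, $w$ and $\varphi$ as in Definition 4. Subtracting the affine Taylor polynomial of $w(x)$ from the variable $w$ is an affine change of the variables $(x,w)$. It keeps $L$ of degree at most three and does not change $A=\nabla^2_{ww}L(0,w(0))$. So we may assume that $w(x)=O(\|x\|^2)$.

The identity $\nabla_wL(x,w(x))=0$ now shows that $\nabla_wL$ has no constant term and no term of degree one in $x$ alone. Thus $\nabla_wL=Aw+Q(x,w)$ for a vector $Q$ of quadratic forms, and
$$
w(x)=-A^{-1}Q(x,w(x)). \tag{4}
$$

For (a), let $V_j\subseteq\mathcal H_j$ be spanned by the Taylor terms of degree $j$ of the coordinates of $(x,w(x))$. For $j\ge2$, we have $\dim V_j\le s$, and (4) gives
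$$
V_j\subseteq\sum_{i=1}^{j-1}V_iV_{j-i}.
$$
Let $I$ be the ideal generated by $V_k,\dots,V_{2k-2}$, and note that $k\ge2$. If $j\ge2k-1$, then $\max\{i,j-i\}\ge k$. By induction, $V_j\subseteq I$ for every $j\ge k$.

Since $\deg L\le3$, the form $f$ is a linear combination of products of at most three elements of the spaces $V_j$, whose degrees sum to $d$. As $d>3(k-1)$, each product has a factor of degree at least $k$. Hence $f\in I$, which gives (3).

For (b), write
$$
L(x,w)=L(x,0)+w^TQ(x,0)+\tfrac12w^TAw+E(x,w),
$$
where $E$ is a cubic form whose monomials have degree at least two in $w$. Then $E(x,w(x))=O(\|x\|^5)$ and $\deg L(x,0)\le3$. Put $u=[w]_2(0)$. By (4), $Q(x,0)=-Au$, so $f=-\frac12u^TAu$. Diagonalizing $A$ completes the proof. ∎

### 3.3 The number of additional variables

**Theorem 1.** *Let $d\ge4$, $k=\lceil d/3\rceil$ and $\kappa=4(k-1)h_{d-k}$. Let $p\in\mathbb R_d[x]$.*

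*(a) If $d=4$ and $\tilde p$ lies outside a certain proper algebraic subset of $\mathcal H_4$, then*
$$
r(p)\ \ge\ \frac14\Big(2h_2+1-\sqrt{(2h_2+1)^2-8h_4}\Big)=\frac{3-\sqrt6}{12}\,n^2+O(n). \tag{5}
$$

*(b) Let $W\subseteq\mathcal H_d$ be a nonzero linear subspace. If $\tilde p\in W$ lies outside a certain proper algebraic subset of $W$, then $r(p)\ge\dim W/\kappa$.*

*(c) Among the forms of degree $d$ with coefficients in $\{0,1\}$, the fraction with $r(p)\le h_d/(8\kappa)$ is at most $2^{-h_d/4}$.*

*Proof.* (a) For $s\le h_2$, the symmetric matrices of order $h_2$ and rank at most $s$ form a set of dimension $sh_2-\binom s2$. By Proposition 2(b), $\mathcal Z_4(s)$ lies in the closure of a linear image of this set.

Let $s^*$ be the smaller root of $sh_2-s(s-1)/2=h_4$. It is real and at most $h_2$, since $h_4\le\binom{h_2+1}{2}$. For each integer $s<s^*$, the set $\mathcal Z_4(s)$ lies in a proper algebraic subset of $\mathcal H_4$. Outside these subsets, Proposition 1 gives $2r(p)\ge s^*$, which is (5). The expansion uses $h_2=n^2/2+O(n)$ and $h_4=n^4/24+O(n^3)$.

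(b) With $s=2r$, formula (3) defines a quadratic map $\Psi:\mathbb R^P\to\mathcal H_d$, where
$$
P=2r\sum_{j=k}^{2k-2}(h_j+h_{d-j})\le\kappa r .
$$
The inequality uses $2k-2\le d-k$. By Propositions 1 and 2(a), $r(p)\le r$ implies that $\tilde p$ is in the closure of the image of $\Psi$. This closure has dimension at most $\kappa r$. Now take the largest integer $r$ with $\kappa r<\dim W$.

(c) Put $D=h_d$ and take $r=\lfloor D/(8\kappa)\rfloor$, so that $P\le D/8$. Let $S$ be the set of $0/1$ forms in the closure of the image of $\Psi$. For $f\in S$, let $\chi_f$ be the multilinear polynomial in the $D$ coefficients that equals $1$ at $f$ and $0$ at every other $0/1$ form.

The polynomials $\chi_f\circ\Psi$ are linearly independent. Indeed, a linear relation among them gives a relation among the $\chi_f$ on the closure of the image, which can be evaluated at each point of $S$. They have degree at most $2D$ in $P$ variables, so
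$$
|S|\le\binom{2D+P}{P}\le(17\mathrm e)^{D/8}<2^{3D/4}.
$$
For $P>0$, the middle inequality follows from the bound $(\mathrm e(2D+P)/P)^P$, which increases with $P$. For $P=0$ it is trivial. Dividing by $2^D$ proves (c). ∎

## 4 Small Quadratic Reformulations for POPs

### 4.1 Objectives of arbitrary degree

**Lemma 3.** *Let $0\le a\le b$ be integers with $b\ge1$ and $a+2b\ge d$. Any $m$ polynomials in $\mathbb R_d[x]$ are reformulated by a common substitution of length at most*
$$
\binom{n+b}{b}+m\binom{n+a}{a}.
$$

*Proof.* Introduce a variable for each monomial of degree $2,\dots,b$, in increasing order of degree. Write the $i$th polynomial as $\sum_{|\alpha|\le a}x^\alpha t_{i\alpha}(x)$ with $\deg t_{i\alpha}\le2b$. Each $t_{i\alpha}$ has degree at most two in the variables now available, so it can be named by one more variable. Since $a\le b$, each monomial $x^\alpha$ is either $1$ or an available variable. The sum therefore has degree at most two. ∎

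**Theorem 2.** *For fixed $d\ge4$, the maxima of $r(p)$ and of $r_{\rm sub}(p)$ over $p\in\mathbb R_d[x]$ are both $\Theta(n^{\lceil d/3\rceil})$.*

*Proof.* Let $k=\lceil d/3\rceil$. Lemma 3 with $a=b=k$ gives $r_{\rm sub}(p)\le2\binom{n+k}{k}$. Theorem 1(b) with $W=\mathcal H_d$ gives a polynomial with $r(p)\ge h_d/\kappa=\Omega(n^k)$. ∎

### 4.2 Objectives of degree four

Let $\theta=1-\sqrt{2/3}$, the smaller root of $1-6\theta+3\theta^2=0$. The constant in (5) is $\theta/4$. The next lemma is the case of [12] that we need, and we give a direct proof.

**Lemma 4.** *Let $b$ be a positive multiple of $6$, and let $t$ be the least even integer with $t\ge\theta b$. Let $X_1,\dots,X_4$ be the spaces of linear forms in four disjoint groups of $b$ variables. For each pair $i<j$, take a list of $tb$ forms in $X_iX_j$, with span $V_{ij}$. For all lists in a nonempty Zariski open set,*
$$
\sum_{i<j}V_{ij}\prod_{l\ne i,j}X_l=X_1X_2X_3X_4. \tag{6}
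$$

*Proof.* Identity (6), like each identity in (7) and (8) below, says that a linear map depending polynomially on the lists is onto. It therefore holds on a Zariski open set, and one example shows that this set is nonempty. Finitely many nonempty conditions of this kind can be met simultaneously. In examples we may use any spaces $V_{ij}$ of dimension at most $tb$, by padding the lists with zeros.

The number $b/3$ is an even integer larger than $\theta b$. Hence $\theta b\le t\le b/3$, and so $b^2-6tb+3t^2\le0$.

*Two groups.* For $j=2,3$, split $X_j=X_j'\oplus X_j''$ with $\dim X_j'=t$. The identities
$$
V_{23}+X_2''X_3=X_2X_3,\qquad V_{23}+X_2X_3''=X_2X_3 \tag{7}
$$
hold for $V_{23}=X_2'X_3$ and for $V_{23}=X_2X_3'$, respectively. Hence some $V_{23}$ satisfies both.

*Three groups.* For $i=1,2,3$, fix $X_i^\circ\subseteq X_i$ of dimension $3t$. Split $X_1=X_1^\circ\oplus Y_2\oplus Y_3$ with $\dim Y_2=\dim Y_3=(b-3t)/2$. Take $V_{12}=Y_2X_2''$ and $V_{13}=Y_3X_3''$. These choices are allowed because
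$$
\tfrac12(b-3t)(b-t)\le tb.
$$
Put $R=V_{12}X_3+V_{13}X_2+V_{23}X_1$. Multiplying the identities (7) by $Y_2$ and $Y_3$, respectively, shows that $R\supseteq(Y_2+Y_3)X_2X_3$. This gives an example of the first of the three identities
$$
\begin{aligned}
R+X_1^\circ X_2X_3&=X_1X_2X_3,\\
R+X_1X_2^\circ X_3&=X_1X_2X_3,\\
R+X_1X_2X_3^\circ&=X_1X_2X_3.
\end{aligned} \tag{8}
$$
By symmetry, the other two also have examples. Hence some triple $(V_{12},V_{13},V_{23})$ satisfies all three.

*Four groups.* Keep this triple. Split $X_4=Z_1\oplus Z_2\oplus Z_3$ into spaces of dimension $b/3$, and take $V_{i4}=X_i^\circ Z_i$, which has dimension $tb$. Multiplying the $i$th identity in (8) by $Z_i$ shows that the left side of (6) contains $X_1X_2X_3Z_i$. Summing over $i$ proves (6). ∎

**Proposition 3.** *Every real quartic form in $n$ variables can be written as $\sum_{i=1}^{\rho}u_iv_i$ with real quadratic forms $u_i,v_i$, where $\rho\le\frac\theta4n^2+O(n^{3/2})$.*

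*Proof.* Put $b=6\lceil\sqrt n\rceil$ and $\ell=\lceil n/b\rceil$, and take $t$ as in Lemma 4. We work with $n'=\ell b$ variables, divided into $\ell$ groups of size $b$. The surplus variables can be set to zero at the end.

For each pair of groups choose $tb$ bilinear forms, so that (6) holds for every four groups. This is possible because it imposes finitely many nonempty Zariski open conditions. Let $\mu_1,\dots,\mu_K$ be the quadratic monomials that involve only one group, so that $K=\ell\binom{b+1}{2}$.

A quartic monomial either involves four different groups or is divisible by some $\mu_j$. Consequently, the ideal generated by the chosen bilinear forms and the $\mu_j$ contains every quartic form.

Within each list, arrange the $tb$ forms in pairs $(u_i,v_i)$. Each product $u_iv_i$ has degree two in each of two groups, so it lies in the ideal generated by the $\mu_j$. Hence there are quadratic forms $\nu_j$ with
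$$
\sum_iu_iv_i+\sum_{j=1}^K\mu_j\nu_j=0. \tag{9}
$$
Since $t\le\theta b+2$, the number of products in (9) is
$$
\rho=\binom\ell2\frac{tb}{2}+K\le\frac{n'^2}{4}\Big(\theta+\frac2b\Big)+\frac{n'(b+1)}2=\frac\theta4n^2+O(n^{3/2}).
$$

Consider the map that sends $\rho$ pairs of quadratic forms to the sum of their products. It vanishes at the pairs in (9). The image of its differential there is the degree-four part of the ideal generated by all $2\rho$ forms, so the differential is onto. By the submersion theorem, the image of the map contains a neighborhood of zero. The image is also closed under positive scaling, so it contains every quartic form. ∎

**Theorem 3.** *The maxima of $r(p)$ and of $r_{\rm sub}(p)$ over $p\in\mathbb R_4[x]$ are both*
$$
\frac{3-\sqrt6}{12}\,n^2+O(n^{3/2}).
$$
*The same estimate holds for $r(p)$ and $r_{\rm sub}(p)$ whenever $\tilde p$ lies outside the algebraic subset of Theorem 1(a).*

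*Proof.* The lower bound is Theorem 1(a). For the upper bound, Proposition 3 lets us write
$$
p=\sum_{i=1}^\rho u_iv_i+\sum_{a=1}^nx_ac_a+c_0,
$$
with $u_i,v_i,c_a\in\mathcal H_2$ and $c_0\in\mathbb R_2[x]$. Write $v_i=\sum_ax_al_{ia}$ with linear forms $l_{ia}$. The substitution
$$
y_i=u_i(x)\quad(1\le i\le\rho),\qquad
y_{\rho+a}=c_a(x)+\sum_{i=1}^\rho y_i\,l_{ia}(x)\quad(1\le a\le n)
$$
gives $p=c_0(x)+\sum_ax_ay_{\rho+a}$. Thus $r_{\rm sub}(p)\le\rho+n$. ∎

**Remark 1.** Proposition 3 is an existence statement, and the forms $u_i$ depend on $p$. At the cost of a factor of two, one can instead name all $2\rho$ forms in (9), which do not depend on $p$. The multipliers are then found by solving a linear system. The same variables serve any number of quartics, each of which costs $n$ further variables. In particular, a problem with a quartic objective, $m_0$ quartic constraints and any number of quadratic constraints, as in [14, Section 4], needs at most $\frac{3-\sqrt6}{6}n^2+O(n^{3/2})+(m_0+1)n$ additional variables.

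### 4.3 POPs with constraints

For $p_0,\dots,p_m\in\mathbb R_d[x]$, consider
$$
\inf\{p_0(x):x\in F\},\qquad F=\{x\in\mathbb R^n:\ p_i(x)\le0,\ i=1,\dots,m\}. \tag{10}
$$
A quadratic reformulation of (10) is a QCQP as in (1) whose infimum over $y$ equals $p_0(x)$ for $x\in F$ and $+\infty$ for $x\notin F$. Call (10) *admissible* if $F$ is nonempty and compact and at most $n$ constraints are active at each point of $F$. The last condition holds, for instance, under the linear independence constraint qualification. Put
$$
N(n,m)=\begin{cases}n^{\lceil d/3\rceil}&\text{if }3\nmid d,\\ \min\{m,n\}\,n^{d/3}&\text{if }3\mid d.\end{cases}
$$

**Theorem 4.** *Fix $d\ge3$, and let $m\ge1$.*

*(a) Every admissible problem (10) has a quadratic reformulation with $O(N(n,m))$ additional variables.*

*(b) For $n$ sufficiently large in terms of $d$, some admissible problem with at most $m$ constraints requires $\Omega(N(n,m))$ additional variables.*

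*Proof.* Let $k=\lceil d/3\rceil$.

(a) If $m\le n$, apply Lemma 3 to $p_0,\dots,p_m$ with $b=k$. Take $a=k-1$ if $3\nmid d$, and $a=k$ otherwise.

Now let $m>n$. Around each $\xi\in F$, choose a closed ball on which all constraints inactive at $\xi$ are satisfied. Finitely many of these balls $B_1,\dots,B_T$ cover $F$. If $J_j$ is the active set at the center of $B_j$, then $|J_j|\le n$ and
$$
F\cap B_j=\{x\in B_j:\ p_i(x)\le0,\ i\in J_j\}.
$$
For each $j$, apply Lemma 3 as above to $p_0$ and the $p_i$ with $i\in J_j$. Pad the substitutions with zero variables and append one variable equal to $p_0$. They then have a common length $r=O(N(n,m))$, with $y_r=p_0(x)$ in each.

The graph $G_j\subseteq\mathbb R^{n+r}$ of the $j$th substitution over $F\cap B_j$ is compact. It is defined by finitely many quadratic inequalities $q\le0$, $q\in\mathcal Q_j$. Let $C\ge0$ bound all these polynomials from above on $G_1\cup\dots\cup G_T$. Add one variable $\sigma$, and impose
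$$
\begin{gathered}
1\le\sigma\le T,\qquad(\sigma-j)(\sigma-j-1)\ge0\quad(1\le j<T),\\
q(x,y)\le C(\sigma-j)^2\quad(q\in\mathcal Q_j,\ 1\le j\le T).
\end{gathered}
$$
The first line forces $\sigma\in\{1,\dots,T\}$, and the whole system defines $\bigcup_j(G_j\times\{j\})$. With objective $y_r$, this is a reformulation of (10).

(b) If $3\nmid d$, then $d\ge4$. Take the unit ball as $F$ and use Theorem 2.

If $d=3k$, let $\mu=\min\{m,\lfloor n/2\rfloor\}$ and split the variables as $(z,t)\in\mathbb R^{n-\mu}\times\mathbb R^\mu$. For forms $f_1,\dots,f_\mu$ of degree $d$ in $z$, consider
$$
\inf\{f_1(z):\ \|z\|^2+\|t\|^2\le1,\ \ f_i(z)\le t_i\ \ (2\le i\le\mu)\}.
$$
This problem has $\mu$ constraints and is admissible. Suppose that $q_0,\dots,q_M$ reformulate it with $r$ additional variables. For $z$ near $0$ and $c\in\mathbb R^\mu$ with $c>0$,
$$
\sum_{i=1}^\mu c_if_i(z)=\inf_{t,y,\tau}\Big\{c_1\tau+\sum_{i=2}^\mu c_it_i:\ q_0(z,t,y)\le\tau,\ \ q_j(z,t,y)\le0\ \ (1\le j\le M)\Big\}.
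$$
This is a quadratic reformulation, with $r+\mu+1$ additional variables, of a form of degree $3k+1$ in the $n$ variables $(z,c)$. As the $f_i$ vary, these forms fill a linear space of dimension at least $\mu(n/2)^d/d!$. Theorem 1(b), applied in degree $3k+1$, gives forms $f_i$ for which
$$
r+\mu+1\ge\frac{\mu\,(n/2)^d}{4k\,d!\,h_{2k}}=\Omega(\mu n^k).
$$
For large $n$, this proves (b). ∎

When $m>n$, the construction in (a) controls only the number of variables. Its number of constraints depends on the chosen cover.

## 5 Comparison of Reformulations and Their Relaxations

Table 1 compares the optimal counts with the usual construction, which names all monomials up to degree $\lceil d/2\rceil$.

**Table 1.** Additional variables for one objective, in the worst case.

| Degree | All monomials up to degree $\lceil d/2\rceil$ | Best quadratic reformulation |
|---|---|---|
| $4$ | $\sim\frac12n^2$ | $\sim\frac{3-\sqrt6}{12}n^2\approx0.0459\,n^2$ |
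| $5,6$ | $\Theta(n^3)$ | $\Theta(n^2)$ |
| $7,8$ | $\Theta(n^4)$ | $\Theta(n^3)$ |
| $9$ | $\Theta(n^5)$ | $\Theta(n^3)$ |

By Theorem 1, the full matrix of order $1+n+r$ has $\Omega(n^4)$ entries for every reformulation of a generic quartic. The order $n^4$ reported for the quadratic approach in [14, Table 1] therefore cannot be lowered by choosing another reformulation. By Theorem 1(c), this remains true in the worst case for the objectives with nonnegative coefficients considered in [14, Section 4].

The smallest reformulations can, however, have weak relaxations. The Lagrangian bound of a substitution (2) with objective $q_0$ is
$$
\sup_{\lambda\in\mathbb R^r}\ \inf_{x,y}\Big(q_0(x,y)+\sum_{j=1}^r\lambda_j(y_j-g_j)\Big).
$$
The dimension count of [6] has the following direct consequence.

**Proposition 4.** *Let $d\ge4$ be even, and let $p\in\mathbb R_d[x]$ have $\tilde p$ outside a certain proper algebraic subset of $\mathcal H_d$. If a substitution of length $r$ reformulates $p$ and has a finite Lagrangian bound, then*
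$$
r\ge\frac12\Big(2h_{d/2}+1-\sqrt{(2h_{d/2}+1)^2-8h_d}\Big)=\Omega(n^{d/2}).
$$

*Proof.* For some $\lambda$ and $\gamma$, the quadratic polynomial $q_0+\sum_j\lambda_j(y_j-g_j)-\gamma$ is nonnegative. Hence it is a sum of squares of affine functions. After an orthogonal transformation of this list of functions, at most $r$ of them involve $y$.

Substituting (2) writes $p-\gamma$ as a sum of squares of polynomials, all but at most $r$ of which are affine. Leading forms of squares cannot cancel, so these polynomials have degree at most $d/2$. Thus $\tilde p$ is a sum of at most $r$ squares of forms. Now repeat the dimension count in the proof of Theorem 1(a), with $h_{d/2}$ and $h_d$ in place of $h_2$ and $h_4$. ∎

For $d=4$, this is exactly twice the bound (5). So for fixed even $d\ge4$, large $n$ and generic $\tilde p$, every shortest substitution has Lagrangian bound $-\infty$. This happens even when $\tilde p$ is positive definite. In that case the completely positive semidefinite tensor relaxation of the unconstrained problem is finite and exact [14, Section 3].

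## 6 Conclusion

We have determined how far the number of additional variables in the quadratic approach can be reduced. For quartic objectives, the best possible worst-case saving is asymptotically the factor $6+2\sqrt6$. For fixed higher degrees the saving is polynomial in $n$, and the optimal exponent is $\lceil d/3\rceil$. In both cases, substitutions match a lower bound that also allows inequalities, degenerate constraints and unattained infima.

The leading constants for $d\ge5$ are not determined here. The lower bounds for objectives also require a set with nonempty interior, so they do not address binary problems. Finally, it would be useful to find an efficient algorithm that attains the constant of Theorem 3, since the linear algebra in Remark 1 loses a factor of two.
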